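# Secure Computation of Randomized Functions: A Quantum Advantage for Inputs Without Full Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that quantum communication enlarges the class of randomized functions that two honest-but-curious users can compute securely, when the input distribution need not have full support. We give a function that a two-qubit message and a classical reply compute with perfect correctness and perfect privacy against both users. No classical protocol computes it securely, even with block coding, vanishing error, vanishing leakage rate, and any number of rounds.

We then add shared entanglement to the one-message model of Data and Prabhakaran, where only the receiver has an output and privacy is required only against him. For every finite function we give a single-letter feasibility condition (with no bound on dimension), and show that the optimal rate is $I(X;Z|Y)$ whenever it is finite. In this model entanglement makes no new function feasible if the inputs have full support or the function is deterministic. In general, feasibility is NP-hard without entanglement and undecidable with it, and with entanglement asymptotic security no longer implies perfect security.

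## I. Introduction

In secure computation, two users evaluate a function of their inputs while revealing only what the output reveals. Information-theoretic security is attainable for some functions and not for others. The deterministic ones were identified by Kushilevitz [3] and Beaver [4], and for statistical security by Maji et al. [5]. For randomized functions, Kilian [6] settled the case of one output, and Basu et al. [7] gave a geometric criterion for a given number of rounds.

Data and Prabhakaran [1] considered i.i.d. inputs, one message from Alice to Bob, and privacy against Bob. They found the optimal rate, showed that asymptotic and perfect security are equivalent, and described the feasible functions explicitly when the inputs have full support. Data et al. [2] extended the first two results to any fixed number of rounds.

Earlier work suggests that quantum communication does not change which functions are feasible. Impossibility results for cheating users appear in [8], [9], [10]. For honest-but-curious users, Klauck [11] proved that the perfectly private total deterministic functions are the same in the quantum and classical models. Salvail et al. [12] proved that every quantum protocol for sampling a nontrivial joint distribution leaks information. The advantages of this kind known to us relax privacy, either to a small leakage [11] or to differential privacy [13].

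We show that the picture changes for randomized functions whose inputs lack full support.

- **Privacy against both users.** For a family that we call selection functions, we characterize classical secure computability with any number of rounds, and perfect security with one quantum message and a classical reply (Theorem 1). The two conditions differ (Corollary 1). Our quantum protocol never asks a user to erase anything or to return a quantum system.
- **One message, privacy against Bob.** For every finite function we characterize feasibility with shared entanglement and find the optimal rate (Theorem 2). In this model a gain in feasibility needs both a randomized function and inputs without full support (Theorem 3).
- **No explicit description in general.** In the same model, feasibility is NP-hard classically and undecidable with entanglement (Theorem 4).

The closest earlier work is that of Saha, Horodecki and Pawłowski [15], which follows [14]. They turn each Kochen–Specker set into a one-way guessing task in which the message must hide the basis from which the input was drawn. A quantum message always wins and a classical one cannot. Our example uses the same vectors [16] and the same states, and their argument essentially gives the one-message, zero-error case of our impossibility result.

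Here the hiding constraint arises from the usual privacy requirement for a function, Bob's input is protected as well, and the classical users may interact without limit. Interaction is the main difficulty: if Bob's input were not protected, he could simply announce it.

Our interactive converse uses a potential that is convex in each user's variables separately, an idea from [18], [19]. We build it by a gluing device familiar from directional convexity [20]. Our coding scheme combines rejection sampling [22] with position-based decoding [23], with estimates that do not depend on the dimension. Undecidability comes from a reduction to our problem from the quantum coloring game, together with [28], [29], [30].

Section II defines the problems and states the results. Sections III–V prove them. The appendices contain the quoted facts and the proofs of two lemmas.

**Notation.** Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are to base 2. We write $\|\cdot\|_1$ for the $\ell_1$ norm or the trace norm, with no factor $1/2$, and $D(\cdot\|\cdot)$ for relative entropy. For a measurement $\Lambda$, the distribution of its outcome on a state $\rho$ is $\Lambda(\rho)$. Facts F1–F5 are stated in Appendix A.

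## II. Problem Definition and Statements of Results

A problem is a pair $(p_{XY},p_{Z|XY})$. Let $\mathcal S$ be the support of $p_{XY}$, and assume that both marginals are positive. Alice holds $X^n$ and Bob holds $Y^n$. The desired output is $Z^n$, where the triples $(X_i,Y_i,Z_i)$ are i.i.d.

### A. Computation With Privacy Against Both Users

In a classical protocol the users have private randomness and exchange finitely many messages from finite alphabets. Let $M$ be the transcript, and let $\hat Z_A^n,\hat Z_B^n$ be the outputs. Common randomness can be included in the first message.

**Definition 1.** A problem is *classically computable with asymptotic security* if for every $\epsilon>0$ there are an $n\ge1$ and a protocol, with any number of rounds, such that

$$\|p_{X^nY^n\hat Z_A^n\hat Z_B^n}-p_{X^nY^nZ^nZ^n}\|_1\le\epsilon,\tag{1}$$

$$I(M;X^n|Y^n,\hat Z_B^n)\le n\epsilon,\qquad I(M;Y^n|X^n,\hat Z_A^n)\le n\epsilon.\tag{2}$$

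A protocol with $n=1$ and $\epsilon=0$ is *perfectly secure*.

This is more permissive than the definition in [2], where the number of rounds is fixed before $\epsilon$.

In a *two-message quantum protocol*, Alice prepares a pure state $\psi_x$ of two systems $AQ$ and sends $Q$. Bob applies a projective measurement depending on $y$ and announces the outcome, which both users output. Since $\psi_x$ is pure, $A$ includes any randomness that Alice used.

**Definition 2.** Such a protocol is *perfectly secure* if there are states $\alpha_{x,z}$ and $\beta_{y,z}$ such that, for every $(x,y)\in\mathcal S$:

1. the outcome has distribution $p(\cdot|x,y)$;
2. given outcome $z$, the system $A$ is in state $\alpha_{x,z}$ and $Q$ is in state $\beta_{y,z}$;
3. before the measurement, $Q$ is in state $\sum_zp(z|x,y)\beta_{y,z}$.

Thus each user's view can be simulated from that user's input and output.

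**Definition 3.** Let $\mathcal Y$ be a family of subsets of $\mathcal Z$, called *contexts*, that covers $\mathcal Z$. Let $\mu=(\mu_z)$ be positive weights with $\sum_{z\in y}\mu_z=1$ for every context $y$. The associated *selection function* has $\mathcal X=\mathcal Z\cup\{\bot\}$ and any input distribution with support

$$\mathcal S=\{(x,y):x\in y\text{ or }x=\bot\}.$$

If $x\ne\bot$, the output is $x$. If $x=\bot$, the output is $z\in y$ with probability $\mu_z$.

So Bob holds a set, and Alice either names one of its elements or leaves the choice to chance. Weighted set systems of this kind are standard in the study of contextuality [17].

A *transversal* is a set $\Gamma\subseteq\mathcal Z$ that meets every context exactly once. We say that $\mu$ has a *classical model* if it is a convex combination of indicator vectors of transversals. It has a *quantum model* if there are projections $P_z$ and a state $\rho$ such that, for all $y$ and $z$,

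$$\sum_{z'\in y}P_{z'}=I,\qquad \rho P_z=P_z\rho,\qquad \operatorname{tr}\rho P_z=\mu_z.\tag{3}$$

**Theorem 1.** *Consider a selection function.*

*(a) It is classically computable with asymptotic security if and only if $\mu$ has a classical model. In that case two classical messages achieve perfect security.*

*(b) It has a perfectly secure two-message quantum protocol if and only if $\mu$ has a quantum model.*

Theorem 1 is proved in Section III. It gives our main result.

**Corollary 1.** *There is a selection function with $|\mathcal X|=19$, $|\mathcal Y|=9$ and $|\mathcal Z|=18$ that has a perfectly secure two-message quantum protocol in which Alice sends two qubits, but is not classically computable with asymptotic security.*

*Proof.* Let $\mathcal Z$ be the 18 vectors of Cabello et al. [16], and let the contexts be the nine orthogonal bases of $\mathbb C^4$ below. Here `+` and `-` stand for $1$ and $-1$.

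```
{000+, 00+0, ++00, +-00}   {000+, 0+00, +0+0, +0-0}   {+-+-, +--+, ++00, 00++}
{+-+-, ++++, +0-0, 0+0-}   {00+0, 0+00, +00+, +00-}   {+--+, ++++, +00-, 0+-0}
{++-+, +++-, +-00, 00++}   {++-+, -+++, +0+0, 0+0-}   {+++-, -+++, +00+, 0+-0}
```

Take $\mu_z=1/4$. The rank-one projections and $\rho=I/4$ satisfy (3), and the protocol of Section III sends a state on this space. Each vector lies in exactly two contexts, so a transversal would have $2|\Gamma|=9$. Hence there is no classical model. ∎

### B. One-Message Computation With Privacy Against Bob

Now only Bob has an output. In an *entanglement-assisted code* of rate $R$, the users share a state that is independent of the inputs. Alice measures her share, depending on $x^n$, and sends the outcome $M$, which takes at most $2^{nR}$ values. Bob's view $V$ consists of $M$ and his share. He measures $V$, depending on $y^n$, to obtain $\hat Z^n$.

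**Definition 4.** A rate $R$ is *achievable* if for every $\epsilon>0$ there are an $n$ and a code of rate $R$ with

$$\|p_{X^nY^n\hat Z^n}-p_{X^nY^nZ^n}\|_1\le\epsilon,\qquad I(X^n;V|Y^n)-I(X^n;\hat Z^n|Y^n)\le n\epsilon.\tag{4}$$

Let $R_E$ be the infimum of the achievable rates, with $R_E=\infty$ if there are none.

With no shared state, the difference in (4) equals $I(M;X^n|Y^n,\hat Z^n)$, and we recover the rate $R_S$ of [1].

**Definition 5.** An *encoding* is a family of states $(\rho_x)_{x\in\mathcal X}$ on one space. It is *$\epsilon$-secure* if there are measurements $\Lambda_y$ and states $\sigma_{y,z}$ such that, for all $(x,y)\in\mathcal S$,

$$\|\Lambda_y(\rho_x)-p(\cdot|x,y)\|_1\le\epsilon,\qquad \Big\|\rho_x-\sum_zp(z|x,y)\sigma_{y,z}\Big\|_1\le\epsilon.\tag{5}$$

A $0$-secure encoding is a perfectly secure protocol with one quantum message. If its states are diagonal, it is a perfectly secure code in the sense of [1]. By [1, Lemma 1], a diagonal $0$-secure encoding exists exactly when $R_S<\infty$.

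**Theorem 2.** *For every problem, $R_E<\infty$ if and only if there is an $\epsilon$-secure encoding for every $\epsilon>0$. In that case*

$$R_E=I(X;Z|Y).$$

**Theorem 3.** *If $p_{XY}$ has full support, or if $Z$ is a deterministic function of $(X,Y)$, then $R_E<\infty$ if and only if $R_S<\infty$.*

Both theorems are proved in Section IV. For the next one, call a selection function *ternary* if every context has three elements, $\mu\equiv1/3$, and $p_{XY}$ is uniform on $\mathcal S$.

**Theorem 4.** *Given a ternary selection function:*

*(a) deciding whether $R_S<\infty$ is NP-complete;*

*(b) deciding whether a $0$-secure encoding exists is $\Sigma_1^0$-complete, that is, equivalent to the halting problem;*

*(c) deciding whether $R_E<\infty$ is $\Pi_2^0$-complete.*

*Consequently, some ternary selection function has $R_E<\infty$ but no $0$-secure encoding. Also, no computable function of the alphabet sizes bounds the dimension needed for a $0$-secure encoding when one exists.*

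Theorem 4 is proved in Section V. It shows that the equivalence of asymptotic and perfect security in [1], and the cardinality bound there, have no quantum counterparts.

**Remark 1.** Theorem 3 concerns one message only. We do not settle whether many rounds of quantum communication help for randomized functions with full support. We also make no claim of security against malicious users.

## III. Proof of Theorem 1

**Achievability:** Suppose $\mu$ has a classical model, and let $\Gamma$ be a random transversal with $\Pr[z\in\Gamma]=\mu_z$. If $x=\bot$, Alice sends a sample of $\Gamma$. Otherwise she sends a sample conditioned on $x\in\Gamma$. Bob announces the element of $\Gamma\cap y$.

The output has the right distribution. Given the inputs and the output $z$, the message is distributed as $\Gamma$ conditioned on $z\in\Gamma$. This depends on $z$ alone, so privacy is perfect.

Now suppose (3) holds. Put $\rho_\bot=\rho$ and $\rho_z=\rho P_z/\mu_z$, and let $\psi_x$ purify $\rho_x$. Bob measures $(P_z)_{z\in y}$. These projections are mutually orthogonal because they sum to $I$, so the outcome has the right distribution.

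After outcome $z$, the joint state is proportional to $(I\otimes P_z)\psi_x$, which does not depend on $y$. Its marginal on $Q$ is $\rho_z$, which does not depend on $x$. Finally, $\rho_\bot=\sum_{z\in y}\mu_z\rho_z$ for every $y$. Thus Definition 2 holds with $\beta_{y,z}=\rho_z$.

**Converse for (b):** Alice's message in a perfectly secure protocol is a $0$-secure encoding, so the following lemma suffices.

**Lemma 1.** *A selection function has a $0$-secure encoding if and only if $\mu$ has a quantum model. It has a diagonal one if and only if $\mu$ has a classical model.*

*Proof.* The first messages above prove both "if" statements. Conversely, (5) with $\epsilon=0$ gives $\sigma_{y,z}=\rho_z$ for $z\in y$, and hence $\rho_\bot=\sum_{z\in y}\mu_z\rho_z$. The measurement $\Lambda_y$ identifies the states $\rho_z$, $z\in y$, with certainty, so their supports are orthogonal.

Restrict the space to the support of $\rho_\bot$, and let $P_z$ project onto the support of $\rho_z$. Then (3) holds with $\rho=\rho_\bot$. If the states are diagonal, each index $j$ gives a transversal $\{z:(P_z)_{jj}=1\}$. Weighting these by $\rho_{jj}$ gives $\mu$. ∎

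**Converse for (a):** Suppose (1) and (2) can be met for every $\epsilon$, but $\mu$ has no classical model. In this section, $o(1)$ tends to zero with $\epsilon$, uniformly in $n$ and in the protocol.

*Step 1: Reduction to one input pair.* Bob's output is independent of $X^n$ given $(M,Y^n)$. So (1), (2) and F1 give

$$I(X^n;M|Y^n)=I(X^n;\hat Z_B^n|Y^n)+I(X^n;M|Y^n,\hat Z_B^n)\le n\big(I(X;Z|Y)+o(1)\big).$$

Likewise $I(Y^n;M|X^n)\le n(I(Y;Z|X)+o(1))$.

Let Bob append $\hat Z_B^n$ to $M$. The first quantity is unchanged. The second grows by at most $H(\hat Z_B^n|\hat Z_A^n)$, which is $n\cdot o(1)$ by Fano's inequality. So both bounds still hold.

We now use the embedding of [21]. On inputs $(X,Y)$, Alice samples and announces a uniform $T\in\{1,\dots,n\}$ together with $X^{T-1}$ and $Y_{T+1}^n$. The users place their inputs in position $T$. Alice privately samples $X_j$ given $Y_j$ for $j>T$, and Bob privately samples $Y_j$ given $X_j$ for $j<T$. They then run the block protocol.

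Let $\Pi$ be the whole transcript. Let $\hat Z$ be symbol $T$ of $\hat Z_B^n$, which is a function of $\Pi$. Since $X_i$ is independent of $Y^{i-1}$ given $(X^{i-1},Y_i^n)$,

$$I(X;\Pi|Y)=\frac1n\sum_iI(X_i;M|X^{i-1},Y_i^n)\le\frac1n\sum_iI(X_i;M|X^{i-1},Y^n)=\frac1nI(X^n;M|Y^n).$$

The symmetric bound holds for $I(Y;\Pi|X)$. Also $\|p_{XY\hat Z}-p_{XYZ}\|_1\le\epsilon$. Subtracting $I(X;\hat Z|Y)$ and $I(Y;\hat Z|X)$, respectively, we get

$$I(X;\Pi|Y,\hat Z)=o(1),\qquad I(Y;\Pi|X,\hat Z)=o(1).\tag{6}$$

*Step 2: Constraints on the transcripts.* The probability of a partial transcript $t$ on inputs $(x,y)$ factors as $a_t(x)b_t(y)$. Both factors are identically $1$ at the empty transcript. When Alice speaks, $b_t$ is unchanged and $a_t$ is the sum of the vectors at the possible extensions of $t$. When Bob speaks, the roles are reversed.

Put $w_t(\bot)=a_t(\bot)$ and $w_t(z)=\mu_za_t(z)$. For a complete transcript $t$, let $z(t)$ be its output. For all contexts $y,y'$ and all $z\in y\cap y'$, summing over complete transcripts,

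$$\sum_{t:\,z(t)\notin y}w_t(\bot)b_t(y)=o(1),\tag{7}$$

$$\sum_{t:\,z(t)=z}|w_t(\bot)-w_t(z)|\,b_t(y)=o(1),\tag{8}$$

$$\sum_tw_t(z)\,|b_t(y)-b_t(y')|=o(1).\tag{9}$$

Equation (7) follows from correctness. For the others, consider the events that $(X,Y,\hat Z)$ equals $(\bot,y,z)$, $(z,y,z)$ and $(z,y',z)$. Their probabilities are bounded away from zero. By (6) and Pinsker's inequality, the three conditional distributions of $\Pi$ are within $o(1)$ of each other. Moreover, the probability of $\hat Z=z$ is $\mu_z+o(1)$ on input $(\bot,y)$, and is $1-o(1)$ on inputs $(z,y)$ and $(z,y')$. This gives (8) and (9).

*Step 3: A linear function for each set of contexts.* Let $m=|\mathcal Y|$, and let $\mathcal Y_z$ be the set of contexts containing $z$. A set $\Gamma$ is a transversal exactly when $(\mathcal Y_z)_{z\in\Gamma}$ partitions $\mathcal Y$.

There are costs $c_z\ge0$ such that every transversal has total cost greater than $\sum_zc_z\mu_z$. If there are no transversals, take $c=0$. Otherwise take a hyperplane separating $\mu$ from the transversals, and add a large multiple of $(|\mathcal Y_z|)_z$ to its coefficients. This preserves the inequality, because

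$$\sum_z|\mathcal Y_z|\mu_z=m=\sum_{z\in\Gamma}|\mathcal Y_z|.$$

Fix $K>\sum_zc_z$. For nonempty $F\subseteq\mathcal Y$, let $\kappa(F)$ be the least cost of a set $\Gamma$ such that $(\mathcal Y_z)_{z\in\Gamma}$ partitions $F$. If there is none, let $\kappa(F)=K$. Then $0\le\kappa\le K$, and $\kappa$ is subadditive over disjoint unions. For a nonnegative vector $w$ indexed by $\mathcal X$, define

$$g_F(w)=\kappa(F)w(\bot)-\sum_{z:\,\mathcal Y_z\subseteq F}c_zw(z)-K\sum_{\substack{z:\ \mathcal Y_z\cap F\neq\emptyset,\\ \mathcal Y_z\not\subseteq F}}w(z).$$

These functions have three properties.

**(G1)** At the empty transcript, $g_{\mathcal Y}(w)=\kappa(\mathcal Y)-\sum_zc_z\mu_z>0$.

**(G2)** If $F$ is the disjoint union of nonempty sets $F'$ and $F''$, then

$$g_F(w)\le g_{F'}(w)+g_{F''}(w)+2K\sum_{z:\ \mathcal Y_z\text{ meets both }F'\text{ and }F''}w(z).$$

Indeed, $\kappa$ is subadditive, and every $z$ outside the last sum contributes equally to both sides. A $z$ in that sum contributes zero to the right side and at most zero to the left.

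**(G3)** Always $g_F(w)\le Kw(\bot)$. If $F\subseteq\mathcal Y_z$, then $g_F(w)\le K|w(\bot)-w(z)|$.

For the second bound, the coefficient of $-w(z)$ is $c_z$ if $F=\mathcal Y_z$, and $K$ otherwise. In both cases it lies between $\kappa(F)$ and $K$.

*Step 4: The potential.* The idea is to follow $g_F$ for as long as the transcript says little about which context in $F$ Bob holds. When it begins to distinguish them, we split $F$ using (G2), and (9) pays for the split.

Let $b$ be a nonnegative vector indexed by $\mathcal Y$, and let $\bar b_F$ be its average on $F$. Call $b$ *flat on $F$* if $\max_Fb\le(1+1/m)\min_Fb$. Put

$$N(w,b)=\sum_zw(z)\max_{y,y'\in\mathcal Y_z}|b(y)-b(y')|.$$

Define $\Phi_{\{y\}}(w,b)=\max\{0,\ g_{\{y\}}(w)b(y)\}$. For $|F|\ge2$, define recursively

$$H_F=\Big(1+\frac1m\Big)\max_{F=F'\sqcup F''}(\Phi_{F'}+\Phi_{F''})+4Km^2N,$$

$$\Phi_F(w,b)=\begin{cases}\max\{H_F(w,b),\ g_F(w)\bar b_F\}&\text{if }b\text{ is flat on }F,\\ H_F(w,b)&\text{otherwise,}\end{cases}$$

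where $F'$ and $F''$ are nonempty. Note that $H_F$ and $\Phi_F$ are nonnegative.

**Claim 1.** *Each $\Phi_F$ is convex and positively homogeneous in either argument when the other is fixed.*

*Proof.* We use induction on $|F|$. The claim is clear for singletons, and $N$ has the same properties. So we may assume that $H_F$ has them. Homogeneity of $\Phi_F$ and its convexity in $w$ follow at once.

Fix $w$. We first show that

$$g_F(w)\bar b_F\le H_F(w,b)\quad\text{whenever}\quad\max_Fb=(1+1/m)\min_Fb.\tag{10}$$

Let $\beta=\min_Fb$. If $\beta=0$, then $\bar b_F=0$ and we are done. Otherwise sort the values of $b$ on $F$. Some two consecutive values differ by at least $\beta/m^2$. Split $F$ there into $F'$ and $F''$.

The sum in (G2) is then at most $m^2N/\beta$. Since $b$ is flat on $F'$ and $\bar b_{F'}\ge\beta$, we have $g_{F'}(w)\le\Phi_{F'}/\beta$, and likewise for $F''$. Hence

$$g_F(w)\le(\Phi_{F'}+\Phi_{F''}+2Km^2N)/\beta.$$

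As $\bar b_F\le(1+1/m)\beta$, this proves (10).

The set $C=\{b\ge0:g_F(w)\bar b_F>H_F(w,b)\}$ is convex. By (10), the continuous function $\max_Fb-(1+1/m)\min_Fb$ has no zero on $C$, so it has constant sign there. If every point of $C$ is flat on $F$, then $\Phi_F(w,b)=\max\{H_F(w,b),g_F(w)\bar b_F\}$ for all $b$. If none is, then $\Phi_F(w,b)=H_F(w,b)$ for all $b$. In both cases $\Phi_F(w,\cdot)$ is convex. ∎

*Step 5: The contradiction.* A convex, positively homogeneous function is subadditive. Applying Claim 1 at every node of the protocol tree, and then (G1), gives

$$\sum_{t\text{ complete}}\Phi_{\mathcal Y}(w_t,b_t)\ \ge\ \kappa(\mathcal Y)-\sum_zc_z\mu_z\ >\ 0.\tag{11}$$

This lower bound does not depend on the protocol.

Let $\Psi(w,b)$ be the maximum of $0$ and the numbers $g_F(w)\bar b_F$, over all $F$ on which $b$ is flat. Induction on $|F|$ gives

$$\Phi_F\le(1+1/m)^{|F|-1}\big(|F|\Psi+4Km^2(|F|-1)N\big).$$

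Thus $\Phi_{\mathcal Y}\le3m(\Psi+4Km^2N)$. By (9), $\sum_tN(w_t,b_t)=o(1)$.

To bound $\Psi$, fix $z$ and suppose $b$ is flat on $F$. Either $F\subseteq\mathcal Y_z$, or $F$ contains some $y\notin\mathcal Y_z$, and then $\bar b_F\le2b(y)$. So (G3) gives

$$\Psi(w,b)\le K|w(\bot)-w(z)|\sum_{y\in\mathcal Y_z}b(y)+2Kw(\bot)\sum_{y\notin\mathcal Y_z}b(y).$$

Apply this to each complete transcript $t$ with $z=z(t)$. By (7) and (8), $\sum_t\Psi(w_t,b_t)=o(1)$. The left side of (11) is therefore $o(1)$, a contradiction. ∎

## IV. Proofs of Theorems 2 and 3

We begin with Theorem 2. The dimension of an $\epsilon$-secure encoding may grow very fast as $\epsilon\to0$, so we need estimates that do not involve it. The following lemma is proved in Appendix B.

**Lemma 2.** *For $\gamma\ge1$ and $\delta>0$ there is a sequence $\eta_n\to0$ with the following property in every dimension. Let $\omega_1,\dots,\omega_n,\theta$ be states with $\omega_i\le\gamma\theta$. Put $\omega=\bigotimes_i\omega_i$, $\Theta=\theta^{\otimes n}$ and $\Delta=\sum_iD(\omega_i\|\theta)$. Then:*

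*(i) some projection $E$ satisfies $\operatorname{tr}E\omega\ge1-\eta_n$ and $\operatorname{tr}E\Theta\le2^{-\Delta+n\delta}$;*

*(ii) some state $\tilde\omega$ satisfies $\|\tilde\omega-\omega\|_1\le\eta_n$ and $\tilde\omega\le2^{\Delta+2n\delta}\Theta$.*

**Achievability:** Fix $\delta>0$. Here $o(1)$ refers to $n\to\infty$. For block length $n$, take an $n^{-2}$-secure encoding on a system $U$, and put

$$\theta=\sum_xp(x)\rho_x,\qquad\bar\rho_y=\sum_xp(x|y)\rho_x,\qquad\rho_{x^n}=\bigotimes_i\rho_{x_i},\qquad\Theta=\theta^{\otimes n}.$$

With $\gamma=1/\min_{\mathcal S}p(x,y)$, each $\rho_x$ and each $\bar\rho_y$ is at most $\gamma\theta$. Their relative entropies with respect to $\theta$ therefore lie in $[0,\log\gamma]$. Let

$$I_1=I(X;U)=\mathbb E\,D(\rho_X\|\theta),\qquad I_2=I(Y;U)=\mathbb E\,D(\bar\rho_Y\|\theta).$$

By (5), F1 and data processing,

$$I_1-I_2=I(X;U|Y)\le I(X;Z|Y)+o(1).\tag{12}$$

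Put $q=2^{-n(I_1+3\delta)}$. By Chebyshev's inequality and Lemma 2, the following objects exist for all $x^n$ and $y^n$ outside sets of probability $o(1)$:

- a state $\tilde\rho_{x^n}$ within $\eta_n$ of $\rho_{x^n}$, with $q\tilde\rho_{x^n}\le\Theta$;
- a projection $E_{y^n}$ that accepts $\bigotimes_i\bar\rho_{y_i}$ with probability at least $1-\eta_n$, and accepts $\Theta$ with probability at most $2^{-n(I_2-2\delta)}$.

On the exceptional inputs the users act arbitrarily.

*The code.* The users share $L=L_1L_2$ copies of a purification of $\Theta$, arranged in $L_1$ groups of $L_2$ copies, where

$$L_1=\lceil2^{n(I_1-I_2+7\delta)}\rceil,\qquad L_2=\lceil2^{n(I_2-3\delta)}\rceil.$$

By F5, Alice can measure each copy so that it *succeeds* with probability $q$, in which case Bob's half is left in state $\tilde\rho_{x^n}$. She picks $J$ uniformly among the successful copies, or among all copies if none succeeds. She sends the index of the group containing $J$.

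Bob tests each copy in that group with $E_{y^n}$, and applies $\bigotimes_i\Lambda_{y_i}$ to the first one accepted. If none is accepted, his output is arbitrary. By (12), the rate is at most $I(X;Z|Y)+8\delta$ for large $n$.

*An ideal state.* Let $W$ be the set of successful copies. For $j\in W$, the pair $(W,j)$ has probability $\Pr[W]/|W|$. Replace this distribution by $\Pr[W]\,\mathbf 1\{j\in W\}/(Lq)$. The $\ell_1$ distance between the two is

$$\mathbb E\Big|1-\frac{|W|}{Lq}\Big|\le(Lq)^{-1/2}\le2^{-n\delta/2}.$$

Under the new distribution, $J$ is uniform, copy $J$ succeeds, and the other copies are independent and unconditioned. So the joint state of the inputs, $J$ and $V$ is within $o(1)$ of the following ideal state: $J$ is uniform and independent of the inputs, Bob's copy $J$ is in state $\rho_{X^n}$, and each of his other copies is in state $\Theta$.

*Correctness.* Work in the ideal state. Given $Y^n=y^n$, copy $J$ has average state $\bigotimes_i\bar\rho_{y_i}$, so it is accepted with probability $1-o(1)$. By F5, the test disturbs it by $o(1)$ on average over the inputs. The probability that another copy in the group is accepted is at most $(L_2-1)2^{-n(I_2-2\delta)}\le2^{-n\delta}$. The final measurements add an error of at most $n\cdot n^{-2}$.

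*Privacy.* In the ideal state, $V$ is obtained from $\rho_{X^n}$ by a fixed channel. By (5), replacing its input by $\bigotimes_i\sigma_{Y_i,Z_i}$ changes the state of $(X^n,Y^n,V)$ by at most $1/n$. After this replacement, $V$ is generated from $(Y^n,Z^n)$ alone. So F1 gives, for the actual code,

$$I(X^n;V|Y^n)\le nI(X;Z|Y)+o(n).$$

Correctness and F1 give $I(X^n;\hat Z^n|Y^n)\ge nI(X;Z|Y)-o(n)$. Hence (4) holds for large $n$, and $R_E\le I(X;Z|Y)$.

**Converse:** Take a code satisfying (4). Now $o(1)$ refers to $\epsilon\to0$, uniformly in $n$. Bob's share $B$, taken without $M$, is independent of the inputs. Since $M$ is classical,

$$nR\ge I(X^n;M|B,Y^n)=I(X^n;V|Y^n)\ge I(X^n;\hat Z^n|Y^n)\ge n\big(I(X;Z|Y)-o(1)\big).$$

This proves the bound on the rate. It remains to extract an encoding.

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put

$$U=(T,V,X^{T-1},Y^{T-1},Y_{T+1}^n).$$

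The state of $V$ depends on the inputs only through $X^n$. So, given $(X_T,Y_T)=(x,y)$, the state of $U$ depends only on $x$. Call it $\rho_x$, and define $\bar\rho_y$ as before.

Let $\Lambda_y$ insert $y$ in position $T$, run Bob's measurement, and return $\hat Z_T$. The first condition of (5) then holds with error $o(1)$.

By the chain rule, (4) and F1,

$$I(X_T;U|Y_T)=\frac1n\sum_iI(X_i;V|X^{i-1},Y^n)=\frac1nI(X^n;V|Y^n)\le I(X;Z|Y)+o(1).$$

Subtracting $I(X_T;\hat Z_T|Y_T)=I(X;Z|Y)+o(1)$ gives

$$\sum_{(x,y)\in\mathcal S}p(x,y)\Big[D(\rho_x\|\bar\rho_y)-D\big(\Lambda_y(\rho_x)\|\Lambda_y(\bar\rho_y)\big)\Big]=o(1).$$

Every bracket is nonnegative, so each is $o(1)$. By F2 there are channels $\mathcal R_y$ with $\|\rho_x-\mathcal R_y(\Lambda_y(\rho_x))\|_1=o(1)$ on $\mathcal S$. The second condition of (5) follows, with error $o(1)$, by taking $\sigma_{y,z}=\mathcal R_y(|z\rangle\langle z|)$. ∎

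### A. Inputs With Full Support, and Deterministic Functions

*Proof of Theorem 3.* Clearly $R_E\le R_S$. Suppose $R_E<\infty$, so that $\epsilon$-secure encodings exist for all $\epsilon$. We construct a diagonal $0$-secure encoding.

Suppose $p_{XY}$ has full support, and fix $y_0$. Preparing $\sigma_{y_0,z}$ and measuring $\Lambda_y$ defines a stochastic matrix. It maps $p(\cdot|x,y_0)$ to within $2\epsilon$ of $p(\cdot|x,y)$ for every $x$. The same holds with $y$ and $y_0$ exchanged. By compactness, there are stochastic matrices that perform both conversions exactly. So Alice can send a sample of $p(\cdot|x,y_0)$.

Suppose instead that $Z=f(X,Y)$. Join $x$ and $x'$ if some $y$ has $(x,y),(x',y)\in\mathcal S$ and $f(x,y)=f(x',y)$. By (5), inputs in the same connected component have states within $2|\mathcal X|\epsilon$ of each other. Inputs that give different outputs with a common $y$ have states at least $2-2\epsilon$ apart. Taking $\epsilon$ small shows that, for each $y$, the component of $x$ and the value $f(x,y)$ determine each other. So Alice can send her component. ∎

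## V. Proof of Theorem 4

Let $G$ be a simple graph. Define a ternary selection function $f_G$ whose outputs are the pairs $(v,k)$ and $(e,k)$, for vertices $v$, edges $e$ and colors $k\in\mathbb Z_3$. Its contexts are

$$y_v=\{(v,0),(v,1),(v,2)\},\qquad y_{e,k}=\{(u,k),(v,k),(e,k)\}\quad\text{for }e=\{u,v\}.$$

A transversal chooses one color for each vertex, different colors for adjacent vertices, and the remaining color for each edge. So transversals correspond to proper 3-colorings. The three cyclic shifts of any proper coloring average to $\mu\equiv1/3$.

By Lemma 1, $f_G$ therefore has $R_S<\infty$ exactly when $G$ is 3-colorable. This gives NP-hardness. For membership in NP, a classical model needs at most $|\mathcal Z|+1$ transversals, and their weights can be found by linear programming. This proves (a).

In the *coloring game* of $G$, two entangled players who cannot communicate each receive a vertex and return a color. They lose if equal vertices get different colors or adjacent vertices get equal colors. The next lemma is proved in Appendix C.

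**Lemma 3.** *The following hold for all $\eta,\epsilon\ge0$, with absolute implied constants.*

*(i) If a strategy loses with probability at most $\eta$ on each pair of vertices, then $f_G$ has an $O(\sqrt\eta)$-secure encoding.*

*(ii) If $f_G$ has an $\epsilon$-secure encoding, then some strategy loses with probability $O(\sqrt\epsilon)$ on each pair of vertices.*

Call a game *winnable* if a finite-dimensional entangled strategy never loses. Call it *winnable in the limit* if such strategies can make all losing probabilities arbitrarily small. By Lemma 3, $f_G$ has a $0$-secure encoding exactly when the coloring game is winnable. By Lemma 3 and Theorem 2, it has $R_E<\infty$ exactly when the game is winnable in the limit.

A game is *synchronous* if equal questions must receive equal answers. We use three known results.

- From a synchronous game one can compute a graph whose coloring game is winnable exactly when the given game is, and winnable in the limit exactly when the given game is [28, Theorems 4.5 and 4.6, Proposition 2.3].
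- From a Turing machine one can compute a synchronous game that is winnable if the machine halts, and is not winnable in the limit otherwise [29].
- Deciding whether a synchronous game is winnable in the limit is $\Pi_2^0$-hard [30, Theorem 1.1, which is proved in the synchronous framework].

These give the hardness in (b) and (c).

For a given dimension $d$ and rational $\epsilon\ge0$, the existence of an $\epsilon$-secure encoding is a first-order sentence over the reals, and is decidable by Tarski's theorem. Property (b) asks for some $d$ with $\epsilon=0$, so it is in $\Sigma_1^0$. Property (c) asks for some $d$ for every rational $\epsilon>0$, so it is in $\Pi_2^0$.

Property (b) implies property (c), and a $\Pi_2^0$-complete set is not in $\Sigma_1^0$. Hence the implication is strict. Finally, a computable bound on $d$ would make (b) decidable. ∎

## References

[1] D. Data and V. M. Prabhakaran, "Secure computation of randomized functions: Further results," arXiv:1705.07081.

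[2] D. Data, G. R. Kurri, J. Ravi, and V. M. Prabhakaran, "Interactive secure function computation," arXiv:1812.03838.

[3] E. Kushilevitz, "Privacy and communication complexity," *FOCS*, 1989.

[4] D. Beaver, "Perfect privacy for two-party protocols," *DIMACS Workshop on Distributed Computing and Cryptography*, 1989.

[5] H. K. Maji, M. Prabhakaran, and M. Rosulek, "Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation," *TCC*, 2009.

[6] J. Kilian, "More general completeness theorems for secure two-party computation," *STOC*, 2000.

[7] S. Basu, H. A. Khorasgani, H. K. Maji, and H. H. Nguyen, "Geometry of secure two-party computation," *FOCS*, 2022.

[8] H.-K. Lo, "Insecurity of quantum secure computations," *Phys. Rev. A*, 1997.

[9] R. Colbeck, "The impossibility of secure two-party classical computation," arXiv:0708.2843.

[10] H. Buhrman, M. Christandl, and C. Schaffner, "Complete insecurity of quantum protocols for classical two-party computation," *Phys. Rev. Lett.*, 2012.

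[11] H. Klauck, "On quantum and approximate privacy," arXiv:quant-ph/0110038.

[12] L. Salvail, C. Schaffner, and M. Sotáková, "On the power of two-party quantum cryptography," arXiv:0902.4036.

[13] D. Alabi and E. T. Khabiboulline, "Quantum advantage for two-party differential privacy," arXiv:2610.02113.

[14] R. W. Spekkens et al., "Preparation contextuality powers parity-oblivious multiplexing," *Phys. Rev. Lett.*, 2009.

[15] D. Saha, P. Horodecki, and M. Pawłowski, "State independent contextuality advances one-way communication," arXiv:1708.04751.

[16] A. Cabello, J. M. Estebaranz, and G. García-Alcaine, "Bell–Kochen–Specker theorem: A proof with 18 vectors," *Phys. Lett. A*, 1996.

[17] A. Acín, T. Fritz, A. Leverrier, and A. B. Sainz, "A combinatorial approach to nonlocality and contextuality," *Commun. Math. Phys.*, 2015.

[18] R. J. Aumann and S. Hart, "Bi-convexity and bi-martingales," *Israel J. Math.*, 1986.

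[19] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, 2013.

[20] J. Matoušek, "On directional convexity," *Discrete Comput. Geom.*, 2001.

[21] M. Braverman and A. Rao, "Information equals amortized communication," *FOCS*, 2011.

[22] R. Jain, J. Radhakrishnan, and P. Sen, "Prior entanglement, message compression and privacy in quantum communication," *CCC*, 2005.

[23] A. Anshu, R. Jain, and N. A. Warsi, "Building blocks for communication over noisy quantum networks," *IEEE Trans. Inf. Theory*, 2019.

[24] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, 2004.

[25] M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, "Universal recovery maps and approximate sufficiency of quantum relative entropy," *Ann. Henri Poincaré*, 2018.

[26] K. M. R. Audenaert et al., "Discriminating states: The quantum Chernoff bound," *Phys. Rev. Lett.*, 2007.

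[27] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," *IEEE Trans. Inf. Theory*, 2009.

[28] S. J. Harris, "Universality of graph homomorphism games and the quantum coloring problem," arXiv:2305.18116.

[29] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[30] H. Mousavi, S. S. Nezhadi, and H. Yuen, "Nonlocal games, compression theorems, and the arithmetical hierarchy," arXiv:2110.04651.

[31] D. Petz, "Quasi-entropies for finite quantum systems," *Rep. Math. Phys.*, 1986.

[32] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, 2009.

## Appendix A: Preliminaries

**F1 (continuity [24]).** If two states of systems $CC'$ are within $\epsilon\le1/2$ in trace norm, their values of $H(C|C')$ differ by at most $4\epsilon\log\dim C+2h(\epsilon)$, where $h$ is the binary entropy. The dimension of $C'$ does not enter.

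**F2 (recovery [25]).** For every state $\sigma$ and channel $\Lambda$ there is a channel $\mathcal R$ such that every state $\rho$ supported in the support of $\sigma$ satisfies

$$D(\rho\|\sigma)-D(\Lambda(\rho)\|\Lambda(\sigma))\ge-2\log\big\|\sqrt\rho\sqrt{\mathcal R(\Lambda(\rho))}\big\|_1\ge\tfrac14\|\rho-\mathcal R(\Lambda(\rho))\|_1^2.$$

**F3 (testing [26], [31]).** Let $0<s<1$. If $A,B\ge0$ and $E$ projects onto the positive eigenspaces of $A-B$, then

$$\operatorname{tr}(I-E)A+\operatorname{tr}EB\le\operatorname{tr}A^{1-s}B^s.$$

For states $\omega$ and $\Theta>0$ and any nonzero projection $E$,

$$(\operatorname{tr}E\omega)^{1+s}(\operatorname{tr}E\Theta)^{-s}\le\operatorname{tr}\omega^{1+s}\Theta^{-s}.$$

**F4 (smoothing [27]).** If a state satisfies $\omega\le A+B$ with $A,B\ge0$, then there is an operator $0\le\omega'\le A$ with $\|\omega-\omega'\|_1\le4\sqrt{\operatorname{tr}B}$.

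**F5 (standard facts).**

- *Steering.* If $\rho=\sum_jq_j\rho_j$ is a mixture of states, the holder of a purifying system can measure it so that outcome $j$ has probability $q_j$ and leaves the other system in state $\rho_j$.
- *Uhlmann's theorem.* If $\|\rho-\rho'\|_1\le\epsilon$, every purification of $\rho$ with a purifying system of the same dimension is within $O(\sqrt\epsilon)$ of a purification of $\rho'$.
- *Gentle measurement.* For a projection $E$, we have $\|\rho-E\rho E\|_1\le2\sqrt{1-\operatorname{tr}E\rho}$.

## Appendix B: Details Omitted from Section IV

*Proof of Lemma 2.* Restrict the space to the support of $\theta$. Fix $i$, and write $\omega_i=\sum_jr_j|e_j\rangle\langle e_j|$ and $\theta=\sum_kt_k|f_k\rangle\langle f_k|$ in eigenbases. As in [32], let $\xi$ equal $\ln(r_j/t_k)$ with probability $r_j|\langle e_j|f_k\rangle|^2$. Then

$$\mathbb E\xi=D(\omega_i\|\theta)\ln2,\qquad\mathbb Ee^{-\xi}\le1,\qquad\mathbb Ee^{\xi}=\operatorname{tr}\omega_i^2\theta^{-1}\le\gamma.$$

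The last bound holds because $\omega_i^{1/2}\theta^{-1}\omega_i^{1/2}$ has the same operator norm as $\theta^{-1/2}\omega_i\theta^{-1/2}\le\gamma I$.

For $|s|\le1/2$, Taylor's theorem gives $e^{s\xi}\le1+s\xi+4s^2e^{|\xi|}$. Also $\mathbb Ee^{s\xi}=\operatorname{tr}\omega_i^{1+s}\theta^{-s}$. Taking expectations and multiplying over $i$, we obtain

$$\operatorname{tr}\omega^{1+s}\Theta^{-s}\le2^{s\Delta+nCs^2},\qquad C=6(\gamma+1).\tag{13}$$

Now fix $s=\min\{1/2,\ \delta/(2C)\}$ and put $\zeta_n=2^{-ns\delta/2}$.

For (i), let $\lambda=2^{\Delta-n\delta}$, and let $E$ project onto the positive eigenspaces of $\omega-\lambda\Theta$. Then $\operatorname{tr}E\Theta\le1/\lambda$. By F3, and (13) at $-s$,

$$\operatorname{tr}(I-E)\omega\le\lambda^s\operatorname{tr}\omega^{1-s}\Theta^s\le\zeta_n.$$

For (ii), let $\lambda=2^{\Delta+n\delta}$, and define $E$ in the same way. Since $\operatorname{tr}E\Theta\le\lambda^{-1}\operatorname{tr}E\omega$, F3 and (13) give

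$$\operatorname{tr}E\omega\le\lambda^{-s}\operatorname{tr}\omega^{1+s}\Theta^{-s}\le\zeta_n.$$

So the positive part of $\omega-\lambda\Theta$ has trace at most $\zeta_n$. By F4 there is $0\le\omega'\le\lambda\Theta$ within $4\sqrt{\zeta_n}$ of $\omega$.

For $n$ beyond a threshold depending only on $\gamma$ and $\delta$, we have $\operatorname{tr}\omega'\ge2^{-n\delta}$. Then $\tilde\omega=\omega'/\operatorname{tr}\omega'$ works with $\eta_n=8\sqrt{\zeta_n}$. For smaller $n$, take $\eta_n=2$ and $\tilde\omega=\Theta$. ∎

## Appendix C: Details Omitted from Section V

*Proof of Lemma 3.* Both statements are trivial when the parameter exceeds an absolute constant, so we assume it is small.

(i) Let the players add a shared uniform element of $\mathbb Z_3$ to their answers, which makes each answer uniform. We may take the state $\psi$ to be pure and the measurements to be projective. Denote the two players' projections by $A_{v,k}$ and $B_{v,k}$, and write $\approx$ for equality up to $O(\sqrt\eta)$. The rules of the game give

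$$A_{v,k}\psi\approx B_{v,k}\psi,\qquad A_{u,k}B_{v,k}\psi\approx0\quad\text{for adjacent }u,v.\tag{14}$$

Put $\phi_{v,k}=A_{v,k}\psi$, and put $\phi_{e,k}=\psi-\phi_{u,k}-\phi_{v,k}$ for $e=\{u,v\}$. Then $\psi=\sum_{z\in y}\phi_z$ for every context $y$.

If $z,z'\in y$ and $z$ has the form $(v,k)$, then

$$A_z\phi_{z'}\approx B_z\phi_{z'}\approx\mathbf 1\{z=z'\}\,\phi_{z'}.\tag{15}$$

For $z'=(v,k')$ this follows from the first relation in (14). For $z'=(u,k)$ it follows from both relations. For $z'=(e,k)$ it follows by subtraction.

Of any two distinct elements of a context, at least one has the form $(v,k)$. If $z$ is that element and $z'$ is the other, then (15) gives

$$\operatorname{tr}_A|\phi_z\rangle\langle\phi_{z'}|=\operatorname{tr}_A|\phi_z\rangle\langle A_z\phi_{z'}|\approx0$$

in trace norm, where $\operatorname{tr}_A$ traces out the first player. Therefore

$$\rho_\bot:=\operatorname{tr}_A|\psi\rangle\langle\psi|\approx\sum_{z\in y}\operatorname{tr}_A|\phi_z\rangle\langle\phi_z|.$$

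Since $\|\phi_{v,k}\|^2=1/3$, taking traces gives $\|\phi_{e,k}\|^2\approx1/3$. Let $\rho_z=\sigma_{y,z}$ be the normalization of $\operatorname{tr}_A|\phi_z\rangle\langle\phi_z|$. The second condition of (5) holds with error $O(\sqrt\eta)$.

Let $\Lambda_y$ apply in turn the tests $B_z$, for the elements $z\in y$ of the form $(v,k)$, and return the first one accepted. If none is accepted, then $y=y_{e,k}$ for some $e$ and $k$, and it returns $(e,k)$. By (15), this identifies each $\rho_z$, $z\in y$, with error $O(\sqrt\eta)$. Correctness for $x=\bot$ follows by linearity.

(ii) By (5), every context satisfies

$$\Big\|\rho_\bot-\frac13\sum_{z\in y}\rho_z\Big\|_1\le2\epsilon.\tag{16}$$

Let the players share a purification of $\rho_\bot$, with the first player holding the purifying system. By (16) for $y_u$ and F5, on vertex $u$ she has a measurement that, up to error $O(\sqrt\epsilon)$, returns a uniform color $k$ and leaves the second player in state $\rho_{u,k}$. She answers $k$.

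On vertex $v$, the second player measures $\Lambda_{y_v}$. He answers $k$ on outcome $(v,k)$, and answers arbitrarily on outcomes outside $y_v$. Let $E$ be his measurement operator for answer $k$. By (5),

$$\operatorname{tr}E\rho_{v,k}\ge1-\epsilon,\qquad\operatorname{tr}E\rho_\bot\le\tfrac13+\epsilon.$$

The first bound shows that equal vertices get equal colors, except with probability $O(\sqrt\epsilon)$. For an edge $e=\{u,v\}$, applying (16) to $y_{e,k}$ gives

$$\operatorname{tr}E\rho_{u,k}\le3(\operatorname{tr}E\rho_\bot+2\epsilon)-\operatorname{tr}E\rho_{v,k}\le10\epsilon.$$

So adjacent vertices get equal colors with probability $O(\sqrt\epsilon)$. ∎
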